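\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}

\title{Phase-only Reconstruction of Randomly Warped Images:
Edge Concentration, Uniqueness and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An image synthesized from the Fourier phase of a picture, with all magnitudes set
to one, still shows the edges of the picture. This paper proves a sharp form of
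this classical observation for images in general position, that is, after an
arbitrarily small smooth random warp. Let $f$ be any non-zero integrable function
with compact support in $\R^n$, $n\ge2$. Its edge set, where it is not locally
constant, may be arbitrarily irregular. We show that, with probability tending to
one as the bandwidth grows, a fraction at least $\pi/4-\varepsilon$ of the energy
of the phase-only image lies within any fixed distance of the warped edges. The
constant $\pi/4$ is optimal, and the bound can fail without the warp. We also
study exact reconstruction. If $f\ge0$ and its edge set has measure zero, then
almost surely the phase on any set of positive measure determines the warped
image, up to a positive factor, among all integrable functions supported in the
convex hull of its support. Finally, we combine the phase of one image with the
magnitude of another, both piecewise constant with smooth edges and independently
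warped. In the high-frequency limit, at least $\pi^2/16$ of the energy lies on the
edges of the first image, and none on the edges of the second.
\end{abstract}

\section{Introduction}\label{sec1}

Much of the interest in phase-only reconstruction comes from two experiments,
made well known by Oppenheim and Lim \cite{OL}. In the first, the Fourier
magnitude of a picture is replaced by a constant, and the inverse transform looks
like a line drawing of the picture. In the second, the phase of one picture is
combined with the magnitude of another, and the result resembles the picture that
gave the phase. Related effects are used in kinoforms \cite{Ker} and in image
alignment \cite{KH}.

The theory of the subject has mostly concerned uniqueness. A finite signal is
determined by its Fourier phase and its support when its $z$-transform has no
symmetric factor \cite{HLO,Hay}. Chen and Ng \cite{CN} gave necessary and
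sufficient conditions for an arbitrary measurement matrix. They also proved that
$2d-1$ phases are necessary and sufficient for almost all signals in $\C^d$. For
Gaussian matrices, sparse signals can be recovered as well \cite{JF}.

These results do not account for the experiments. When Chen and Ng compare phase
with magnitude, they find an advantage of a single measurement
\cite[Section 6.3]{CN}. If all signals are to be recovered, magnitudes are
injective exactly when phases are, in the sense of \cite[Theorem 5]{BCMN}. The
experiments display a far larger difference, and they involve no algorithm beyond
one inverse transform. The explanations known to us are either qualitative, or
assume that the Fourier transform of the object is Gaussian. Under that
assumption, Kermisch \cite{Ker} found that a fraction $\pi/4\approx78.5\%$ of the
energy reproduces the object. The transform of a picture made of a few objects
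with sharp edges is far from Gaussian.

The main aim of this paper is to prove that $\pi/4$ is nevertheless a lower bound
for every image in general position. Some notion of general position is needed,
because exact symmetries spoil both uniqueness \cite[Section 5.1]{CN} and the
bound (Remark \ref{rem:square}). We use a random change of coordinates, which we
call a warp. It may be real-analytic and as close to the identity as we wish. It
changes neither the gray levels nor the regularity of the edges, and it stays
fixed while the bandwidth grows. Our main contributions are as follows.

\begin{itemize}
\item For any compactly supported integrable image, randomly warped, at least
$\pi/4-\varepsilon$ of the energy of the phase-only image lies in any fixed
neighborhood of the edge set, with probability tending to one as the bandwidth
grows (Theorem \ref{T1}). The edges may have corners and junctions, or be
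fractal. Smooth shading can be removed from the edge set when the image is
non-negative and satisfies a polynomial lower bound on its local mass (Theorem
\ref{T2}).

\item For randomly warped piecewise constant images with smooth edges, we find
the limit of the energy distribution. With a radial frequency window, every piece
of every edge receives positive energy. The constant $\pi/4$ cannot be improved,
even for binary images (Theorem \ref{T3}).

\item Almost every warp of a non-negative image with a null edge set is
determined by its phase on any set of positive measure, up to a positive factor.
The competitors are all integrable functions supported in the convex hull of its
support (Theorem \ref{T4}).

\item In the second experiment, for independently warped piecewise constant
images with smooth edges, at least $\pi^2/16\approx61.7\%$ of the high-frequency
energy lies on the edges of the image that gave the phase. None lies on the edges
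of the other image (Theorem \ref{T5}).
\end{itemize}

The difficulty in Theorem \ref{T1} is that the transform of a general image has
no asymptotic expansion. Moreover, the phase-only image gives full weight to
frequencies where the transform is extremely small, so mean-square estimates are
of no use. We work with ratios of nearby values of the transform, and control
them by counting complex zeros.

This paper is organized as follows. The rest of Section \ref{sec1} fixes the
model. Section \ref{sec2} treats the phase of a finite sum with independent
phases. Section \ref{sec3} reduces every image to such sums. Smooth edges are
studied in Section \ref{sec4}, and uniqueness in Section \ref{sec5}. Section
\ref{sec6} compares our results with earlier ones and treats the second
experiment. Section \ref{sec7} concludes.

\subsection{Preliminaries and notations}

We write $\widehat g(\zeta)=\int g(x)e^{-i\zeta\cdot x}dx$, and use the same
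convention for measures. Let $\sgn a=a/|a|$ for $a\ne0$, and $\sgn0=0$. Then
\begin{equation}\label{eq:sgn}
|\sgn a-\sgn b|\le 2|a-b|/|b|\qquad(b\neq0).
\end{equation}
The closed $\delta$-neighborhood of a set $E$ is $E^\delta$. Coordinate vectorsare denoted by $e_j$, and $\|\varphi\|_E=\sup_E|\varphi|$. Integrals over the
torus $\T^M=(\R/2\pi\Z)^M$ use its probability measure.

Let $n\ge2$ and $Q=[-1,1]^n$. An \emph{image} is a non-zero complex-valued
$f\in L^1(\R^n)$ with support in the interior of $Q$. Its \emph{edge set} is
\[
\Gamma=\Gamma_f=\supp\nabla f,
\]
the complement of the largest open set on which $f$ is locally constant. We call
$f$ \emph{piecewise constant} if $\Gamma$ has measure zero. We say that $f$ has
\emph{smooth edges} if $\Gamma$ is a compact $C^\infty$ hypersurface without
boundary, possibly disconnected.

A \emph{random warp} is a map
\begin{equation}\label{eq:warp}
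\Phi(y)=y+\sum_{\alpha}t_\alpha y^\alpha,\qquad y\in Q,
\end{equation}
where $\alpha$ runs over all multi-indices, and the $t_\alpha\in\R^n$ are
independent random vectors, each having a density. We assume
$|t_\alpha|\le d_\alpha$ for numbers $d_\alpha$ with
$\sum(1+|\alpha|)d_\alpha\le1/4$ and $\sum|\alpha|^kd_\alpha<\infty$ for all $k$.
Then $\|D\Phi-I\|\le1/4$, and $\Phi$ is a smooth diffeomorphism onto $\Phi(Q)$.
The warped image is $f_\Phi=f\circ\Phi^{-1}$, extended by zero. Its edge set is
$\Phi(\Gamma)$. We use two properties of this model.

\begin{itemize}
\item[(W1)] For each polynomial vector field $V$, the law of $\Phi+sV$ tends to
that of $\Phi$ in total variation as $s\to0$.
\item[(W2)] Let $h(z,\Phi)\in\R^k$ be measurable, and $C^1$ in $z\in\R^l$ and in
any finite set of coefficients, where $0\le l<k$. Almost surely there is no $z$
such that $h(z,\Phi)=0$ and the derivative $V\mapsto\partial_Vh(z,\Phi)$ maps the
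polynomial vector fields onto $\R^k$.
\end{itemize}

Property (W1) is the continuity of translation in $L^1$. For (W2), fix $d$ and the
coefficients of order greater than $d$. The zeros at which the derivative in the
remaining coefficients is onto form a manifold of codimension $k$. Its projection
along $z$ has measure zero. Now apply Fubini's theorem and take the union over
$d$. The same argument applies to locally defined $h$.

A \emph{window} is any $w\in L^2(\R^n)$ of norm one. The basic example is a
multiple of the indicator of a ball. The \emph{phase-only image} $P_R$ at
bandwidth $R$, and its \emph{energy distribution} $\mu_R$, are given by
\[
\widehat{P_R}(\xi)=w(\xi/R)\sgn\widehat{f_\Phi}(\xi),\qquad
d\mu_R=|P_R(x)|^2dx/\|P_R\|_2^2.
\]
Since $\widehat{f_\Phi}$ is entire and non-zero, its phase has modulus one almost
everywhere. Let $\omega$ be a random vector with density $|w|^2$, independent of
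$\Phi$. By Plancherel's theorem, for each $\theta\in\R^n$,
\begin{equation}\label{eq:corr}
\widehat{\mu_R}(\theta)=\E_\omega\Big[\sgn\widehat{f_\Phi}(R\omega+\theta)\,
\overline{\sgn\widehat{f_\Phi}(R\omega)}\Big]+o(1)\qquad(R\to\infty).
\end{equation}
The error is at most $\|w(\cdot+\theta/R)-w\|_2$, whatever $\Phi$ is.

Finally, let $h\not\equiv0$ be bounded and holomorphic in the upper half-plane. We
recall from \cite[Chapter II]{Gar} that
\begin{equation}\label{eq:poisson}
\int_\R\frac{\log^-|h(t)|}{1+t^2}dt<\infty,\qquad
\log|h(iR)|\le\int_\R\frac{\log|h(Rt)|}{\pi(1+t^2)}dt.
\end{equation}
This applies to $h(z)=e^{iaz}\widehat{f_\Phi}(zu)$, where $u$ is a unit vector and
$a$ is the maximum of $u\cdot x$ on $\supp f_\Phi$. This function is not
identically zero for almost every $u$.

\section{The phase of a sum with independent phases}\label{sec2}

For $s\in\C^M\setminus\{0\}$ and $\gamma\in\T^M$, define
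\[
X_s(\gamma)=\sum_{j=1}^Ms_je^{-i\gamma_j},\qquad
G_s(\gamma)=\sgn X_s(\gamma)=\sum_{k\in\Z^M}c_k(s)e^{-ik\cdot\gamma}.
\]
We have $\sum_k|c_k(s)|^2=1$, and $c_k(s)=0$ unless $\sum_jk_j=1$. One may think
of $X_s$ as the transform of $M$ point sources. The coefficients $c_{e_j}$ return
energy to the sources, and the other coefficients create spurious points. The
returned fraction is
\[
\W(s)=\sum_{j=1}^M|c_{e_j}(s)|^2.
\]
We bound it by Sawa's sharp Khintchine inequality \cite{Saw} (see also
\cite{Kon}), which states that
\begin{equation}\label{eq:sawa}
\int_{\T^M}|X_s|\ge\frac{\sqrt\pi}{2}\|s\|_2\qquad\text{for all }M\text{ and }s.
\end{equation}
The deduction of part (a) below is the one used by Gotsman and Linial \cite{GL}
for Boolean threshold functions.

\begin{lem}\label{L1}
\begin{itemize}
\item[(a)] $\W(s)\ge\pi/4$, and $c_{e_j}(s)\ne0$ whenever $s_j\ne0$.
\item[(b)] $\W(s)\to\pi/4$ as $\|s\|_\infty/\|s\|_2\to0$.
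\item[(c)] For fixed $M$, the functions $G_s$ form a compact subset of
$L^2(\T^M)$. Moreover, the measure of $\{|X_s|\le t\|s\|_2\}$ tends to zero with
$t$, uniformly in $s$.
\end{itemize}
\end{lem}

\begin{proof}
We may assume $\|s\|_2=1$. We have
$\int|X_s|=\int G_s\overline{X_s}=\sum c_{e_j}\overline{s_j}\le\sqrt{\W(s)}$, so
\eqref{eq:sawa} gives the bound in (a). Let $Y_j=X_s-s_je^{-i\gamma_j}$, which
does not depend on $\gamma_j$. If $s_j\neq0$, Jensen's inequality in $\gamma_j$ is
strict, and
\[
\operatorname{Re}(c_{e_j}\overline{s_j})
=\int|X_s|-\operatorname{Re}\int G_s\overline{Y_j}\ge\int|X_s|-\int|Y_j|>0.
\]

If $\|s\|_\infty\to0$, then $X_s$ converges in law to a standard complex Gaussian.
By \eqref{eq:sgn},
\[
|c_{e_j}|\le\int|\sgn X_s-\sgn Y_j|\le\int\min\{2,2\|s\|_\infty/|X_s|\}\to0
\]
uniformly in $j$. Thus the unit vector $b=(c_{e_j})_j/\sqrt{\W(s)}$ also satisfies
$\|b\|_\infty\to0$. Hence
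$\sqrt{\W(s)}=\int G_s\overline{X_b}\le\int|X_b|\to\sqrt\pi/2$, which proves (b).

Each $X_s$ vanishes only on a null set. Both claims in (c) therefore follow from
dominated convergence and the compactness of the unit sphere of $\C^M$.
\end{proof}

\section{Edge concentration for arbitrary images}\label{sec3}

Our main result assumes nothing about the regularity of the image.

\begin{theorem}\label{T1}
Let $f$ be an image with edge set $\Gamma$, let $\Phi$ be a random warp, and let
$w$ be a window. For all $\delta,\varepsilon>0$,
\[
\lim_{R\to\infty}\Pp\Big(\mu_R\big(\Phi(\Gamma)^\delta\big)
\ge\frac\pi4-\varepsilon\Big)=1.
\]
\end{theorem}

A change of $\Phi$ of size $1/R$ hardly changes its law. Yet at frequency
$R\omega$ it can rotate the contributions of different parts of the image by
independent angles. We will cut the edge set into small cells, show that the cuts
contribute almost nothing, and apply Lemma \ref{L1} to the cells.

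Replacing $w$ by another window $w'$ changes the $\mu_R$-measure of any set by at
most $2\|w-w'\|_2$. So we assume throughout this section that $w$ vanishes outside
a compact set $\Omega$ on which $|\omega_1|\ge c_0>0$. We also fix an open set $U$
with $\Gamma\subset U\subset Q\cap\Gamma^{\delta/8}$.

Define a distribution $T$ and an entire function $S(\cdot,\Phi)$ by
\[
\langle T,\varphi\rangle
=-\int f\det(\nabla\varphi,\nabla\Phi_2,\dots,\nabla\Phi_n)\,dy,\qquad
S(\zeta,\Phi)=\langle T,e^{-i\zeta\cdot\Phi}\rangle.
\]
The determinant equals $Y\cdot\nabla\varphi$ for a divergence-free field $Y$. Thus
$T=Y\cdot\nabla f$ is supported in $\Gamma$, and
$|\langle T,\varphi\rangle|\le C\|\varphi\|_{C^1(U)}$ uniformly in $\Phi$. A
change of variables gives
\begin{equation}\label{eq:S}
S(\zeta,\Phi)=i\zeta_1\widehat{f_\Phi}(\zeta).
\end{equation}
Note that $T$ does not involve $\Phi_1$. Consequently, the random linear
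functional
\[
\nu_R(\varphi)=\langle T,e^{-iR\omega\cdot\Phi}\varphi\rangle/S(R\omega,\Phi)
\]
satisfies, for every polynomial $\psi$, the exact identity
\begin{equation}\label{eq:gauge}
S(R\omega,\Phi+\psi e_1/R)=S(R\omega,\Phi)\,\nu_R(e^{-i\omega_1\psi}).
\end{equation}

We prepare the proof with three lemmas. The first is a version of the classical
estimates of Boole and Cartan for logarithmic derivatives.

\begin{lem}\label{L2}
Let $g$ be entire with $g(0)\ne0$, and suppose $\log|g(z)/g(0)|\le\kappa r$ for
$|z|\le8r$. Let $\lambda>0$. For all $t\in[-r,r]$ outside a set of measure at most
$C\kappa r/\lambda$, where $C$ is an absolute constant,
\[
|g(t+z)|\le|g(t)|\,e^{\lambda|z|+\lambda^2|z|^2}\qquad\text{for all }|z|\le r.
\]
\end{lem}

\begin{proof}
We may assume $\lambda\ge4\kappa$, since otherwise the claim is trivial with
$C=8$. Let $z_1,\dots,z_N$ be the zeros in $|z|\le4r$. Jensen's formula gives
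$N\le\kappa r/\log2$. Write $g(z)=g(0)e^{a(z)}\prod(1-z/z_k)$ in $|z|<4r$, with
$a(0)=0$. The product has modulus at least one on $|z|=8r$, so the maximum
principle gives $\operatorname{Re}a\le\kappa r$. By the Borel--Carath\'eodory
inequality, $|a'|\le2\kappa$ on $|z|\le2r$. Using
$\log|1+v|\le\operatorname{Re}v+|v|^2/2$, we obtain
\[
\log\Big|\frac{g(t+z)}{g(t)}\Big|\le2\kappa|z|
+|z|\Big|\sum_k\frac1{t-z_k}\Big|+\frac{|z|^2}2\sum_k\frac1{|t-z_k|^2}.
\]
Split the first sum according to the half-plane containing $z_k$. Each part is a
boundary value of the Cauchy transform of a positive measure on $\R$ of mass at
most $N$, namely the sum of the harmonic measures of its zeros. By the weak type
$(1,1)$ inequality \cite[Chapter III]{Gar}, the first sum has modulus at most
$\lambda/2$ outside a set of measure $CN/\lambda$.

By the Hardy--Littlewood maximal inequality, outside another such set, every
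interval $[t-s,t+s]$ contains at most $\lambda s$ of the points
$\operatorname{Re}z_k$. The $k$-th nearest zero is then at distance at least
$k/\lambda$ from $t$. So the second sum is at most $\lambda^2\pi^2/6$.
\end{proof}

We apply this along lines in the space of pairs $(\omega,\Phi)$. We regard that
space as a subset of $\R^n\times C(Q;\R^n)$.

\begin{lem}\label{L3}
Fix $\theta\in\R^n$, a real polynomial $\psi$, and $\lambda,\rho>0$. Put
\[
g_R(z)=S(R\omega+z\theta,\Phi+z\psi e_1/R),\qquad
\tau=\|\theta\cdot\Phi+\omega_1\psi\|_U.
\]
Let $B_R(\lambda,\rho)$ be the event that
$|g_R(z)|>|g_R(0)|e^{\lambda|z|+\lambda^2|z|^2}$ for some $|z|\le\rho$. For every
bounded Lipschitz function $b(\omega,\Phi)\ge0$,
\[
\limsup_{R\to\infty}\E\big[b\,1_{B_R(\lambda,\rho)}\big]\le C\,\E[b\tau]/\lambda,
\]
where $C$ is an absolute constant.
\end{lem}

\begin{proof}
Fix $\Phi$. For almost every unit vector $u$ and every $a>0$, the first part of
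\eqref{eq:poisson} gives $R^{-2}\int_0^{aR}\log^-|\widehat{f_\Phi}(tu)|dt\to0$. By
polar coordinates and \eqref{eq:S}, it follows that
\begin{equation}\label{eq:lower}
R^{-1}\log^-|g_R(0)|\to0\quad\text{in probability}.
\end{equation}
Fix $\eta\in(0,1)$ and let $r=\eta R$. The exponent in the definition of $g_R$ is
$-i$ times
\[
R\omega\cdot\Phi+z(\theta\cdot\Phi+\omega_1\psi)+z^2\theta_1\psi/R.
\]
Hence $\log|g_R(z)|\le(8\tau+C_1\eta)r+O(\log R)$ for $|z|\le8r$, where $C_1$
depends only on $\theta$ and $\psi$. By \eqref{eq:lower}, with probability tending
to one, Lemma \ref{L2} applies to $g_R$ with $\kappa=8\tau+(C_1+1)\eta$.

Moving $(\omega,\Phi)$ to $(\omega+t\theta/R,\Phi+t\psi e_1/R)$ replaces $g_R(z)$
by $g_R(t+z)$. For $|t|\le r$, this changes $b$ by $O(\eta)$. By (W1), and because
$\omega$ has a density, it changes the law of $(\omega,\Phi)$ by an amount in
total variation that tends to zero with $\eta$. Averaging over $t\in[-r,r]$ and
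using Lemma \ref{L2}, we find
\[
\limsup_{R\to\infty}\E\big[b\,1_{B_R(\lambda,\rho)}\big]
\le C\,\E[b\kappa]/\lambda+o_{\eta\to0}(1).
\]
Now let $\eta\to0$.
\end{proof}

We record two consequences of the growth bound. Outside $B_R(\lambda,\rho)$,
letting $z\to0$ gives
\begin{equation}\label{eq:deriv}
|g_R'(0)|\le\lambda|g_R(0)|.
\end{equation}
For $\lambda\le1$, outside $B_R(\lambda,1/\lambda)$, the Schwarz lemma gives
$|g_R(1)/g_R(0)-1|\le(e^2+1)\lambda$. Therefore
\begin{equation}\label{eq:schwarz}
|\sgn g_R(1)-\sgn g_R(0)|\le18\lambda.
\end{equation}

The next lemma cuts the image into cells.

\begin{lem}\label{L4}
Every sequence $R\to\infty$ has a subsequence along which the following holds. Let
$1/\ell$ be a positive integer, and let $y_1,\dots,y_M$ be the centers of the
cubes of side $\ell$ that tile $Q$. Let $D=[-2\pi L,2\pi L]^M$ for a positive
integer $L$. There are real polynomials $q=(q_1,\dots,q_M)$ and non-zero random
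vectors $s=s(R,\omega,\Phi)\in\C^M$ such that
\begin{itemize}
\item[(a)] $\|h-\sum_jh(y_j)q_j\|_Q\le\ell(\sqrt n\Lip h+\|h\|_Q)$ for every
Lipschitz function $h$;
\item[(b)] $s_j=0$ unless $y_j\in U^{\sqrt n\ell}$;
\item[(c)] $\displaystyle\limsup_R\int_D
\E\big|\sgn\nu_R(e^{-i\gamma\cdot q})-G_s(\gamma)\big|\,d\gamma\le\ell$.
\end{itemize}
\end{lem}

\begin{proof}
Write $\|X\|_0=\E\min\{1,|X|\}$.

\emph{Step 1: a bound in the uniform norm.} Take $\theta=0$ and $b=1$ in Lemma
\ref{L3}. By \eqref{eq:gauge}, $g_R'(0)/g_R(0)=-i\omega_1\nu_R(\psi)$. Applying
\eqref{eq:deriv} to real and imaginary parts, we get, for every complex polynomial
$\varphi$,
\begin{equation}\label{eq:weak}
\limsup_R\Pp(|\nu_R(\varphi)|>\lambda)\le C_2\|\varphi\|_U/\lambda.
\end{equation}
Here $C_2$ depends only on $\Omega$. In particular,
$\limsup_R\|\nu_R(\varphi)\|_0\le C_3\|\varphi\|_U^{1/2}$ with $C_3=1+C_2$.

By a diagonal argument, choose a subsequence along which
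$N(\varphi)=\lim_R\|\nu_R(\varphi)\|_0$ exists for all polynomials with
coefficients in $\mathbb Q+i\mathbb Q$. It then exists for all polynomials. The
function $N$ is subadditive and satisfies
\begin{equation}\label{eq:N}
|N(\varphi)-N(\varphi')|\le C_3\|\varphi-\varphi'\|_U^{1/2}.
\end{equation}
So $N$ extends to $C(Q)$ with the same two properties.

We claim that, for a real polynomial $\psi$ and any polynomial $p$,
\begin{equation}\label{eq:exp}
\lim_R\|\nu_R(e^{-i\psi}-p)\|_0=N(e^{-i\psi}-p).
\end{equation}
Let $p_K=\sum_{k\le K}(-i\psi)^k/k!$. Then $\nu_R(e^{-i\psi}-p_K)$ is the
remainder of the Taylor series of $g_R(z)/g_R(0)$ at $z=1/\omega_1$. Take
$\rho=2/c_0$. Outside $B_R(\lambda,\rho)$, Cauchy's estimates bound this remainder
by $2^{-K}e^{\lambda\rho+\lambda^2\rho^2}$. As $\lambda$ is arbitrary, Lemma
\ref{L3} shows that $\limsup_R\|\nu_R(e^{-i\psi}-p_K)\|_0\to0$ as $K\to\infty$.
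Since $p_K\to e^{-i\psi}$ uniformly, \eqref{eq:exp} follows.

\emph{Step 2: disjoint sets.} We show that for every $\eta>0$ there is $K$ with
the following property. If $\varphi_1,\dots,\varphi_K\in C(Q)$ have disjoint
supports and $|\varphi_k|\le2$, then $N(\varphi_k)<\eta$ for some $k$.

Choose polynomials $p_k$ with $\|p_k-\varphi_k\|_Q\le1/K$. Then
$\|\sum\pm p_k\|_Q\le3$ for every choice of signs. For any complex numbers $x_k$,
the Paley--Zygmund inequality shows that
$|\sum\pm x_k|^2\ge\frac12\sum|x_k|^2$ for at least $1/12$ of the choices.
Averaging \eqref{eq:weak} over the signs therefore gives
\[
\limsup_R\Pp\Big(\sum_k|\nu_R(p_k)|^2>2\lambda^2\Big)\le36C_2/\lambda.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:N},
\[
\frac1K\sum_kN(\varphi_k)\le\frac{36C_2}\lambda+\lambda\sqrt{2/K}+\frac{C_3}{\sqrt K}.
\]
With $\lambda=K^{1/4}$, the right side tends to zero.

\emph{Step 3: the cuts.} Let $\eta>0$. Fewer than $2n/\ell$ grid hyperplanes meet
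the interior of $Q$. Within distance $\ell/4$ of each, there is a parallel open
slab such that $N(\varphi)<\eta\ell/(2n)$ for every $\varphi\in C(Q)$ supported in
the slab with $|\varphi|\le2$. Otherwise a large number of disjoint slabs would
contradict Step 2.

Choose a thinner closed slab inside each of these slabs. Taking products of
piecewise linear functions of one variable, we build a continuous partition of
unity $\chi_1,\dots,\chi_M$ on $Q$ with two properties. Each $\chi_j$ is supported
within distance $\sqrt n\ell$ of $y_j$, and it takes only the values $0$ and $1$
outside the closed slabs. For every $\gamma\in\R^M$, the function
\[
e^{-i\sum_j\gamma_j\chi_j}-\sum_je^{-i\gamma_j}\chi_j
\]
is bounded by $2$ and supported in the union of the closed slabs. Split it by a
partition of unity subordinate to the open slabs. Subadditivity shows that its
$N$-value is at most $\eta$.

Let $J$ be the set of $j$ for which $\chi_j$ does not vanish identically on $U$.
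By \eqref{eq:N}, deleting the terms $e^{-i\gamma_j}\chi_j$ with $j\notin J$ does
not change the $N$-value. Now take real polynomials $q_j$ close enough to $\chi_j$
uniformly. Then (a) holds. By \eqref{eq:N} and \eqref{eq:exp}, for all
$\gamma\in D$,
\begin{equation}\label{eq:cells}
\lim_R\big\|\nu_R(e^{-i\gamma\cdot q})-X_s(\gamma)\big\|_0\le2\eta,\qquad
s_j=\nu_R(q_j)1_{\{j\in J\}}.
\end{equation}
This $s$ satisfies (b). Since $\nu_R(1)=1$, the case $\gamma=0$ shows that
$\|s\|_2\ge1/(2\sqrt M)$ with probability at least $1-4\eta-o(1)$. On the event
$s=0$ we redefine $s=e_j$ for some $j\in J$.

Let $\gamma$ be uniform in $D$. By Lemma \ref{L1}(c) and \eqref{eq:cells}, the two
inequalities
\[
|X_s(\gamma)|\ge\eta^{1/4},\qquad
|\nu_R(e^{-i\gamma\cdot q})-X_s(\gamma)|\le\eta^{1/2}
\]
hold outside an event whose limiting upper probability tends to zero with $\eta$.
The rate depends only on $M$. In view of \eqref{eq:sgn}, (c) holds once $\eta$ is
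small enough in terms of $\ell$ and $D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
It is enough to prove the convergence along a subsequence given by Lemma
\ref{L4}. Fix $\Theta>0$, and then $\ell$ with $1/\ell$ an integer and
$\sqrt n\ell\le\delta/8$. Below, $C$ depends only on $n$, $\Omega$ and $\Theta$.
We write $\sigma=\sgn S$. By \eqref{eq:S}, formula \eqref{eq:corr} remains valid
with $\sigma$ in place of $\sgn\widehat{f_\Phi}$.

\emph{Step 1: independent rotations.} Let $Z$ be uniform in $[0,A]^M$ and
independent of $(\omega,\Phi)$, where $c_0A\ge2\pi$. Given $\omega$, the density
of $\omega_1Z$ is at most $1$ on $\R^M$, and at most $2^M$ on $\T^M$. By Lemma
\ref{L1}(c), the family
\[
\mathcal H=\{G_s(\cdot+v)\overline{G_s}:s\ne0,\ v\in\T^M\}
\]
is compact in $L^2(\T^M)$. We choose $A$ so large that, for every measurable map
$\omega\mapsto H_\omega\in\mathcal H$,
\begin{equation}\label{eq:average}
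\E_Z\Big|\E_\omega\Big[H_\omega(\omega_1Z)-\int_{\T^M}H_\omega\Big]\Big|\le\ell.
\end{equation}
To see that this is possible, use compactness to truncate all the Fourier series
to one finite set of frequencies, at a cost of at most $\ell/2$. For each
remaining $k\ne0$, the coefficient satisfies $|h_k(\omega)|\le1$. With $\omega'$
an independent copy of $\omega$,
\[
\E_Z\big|\E_\omega h_k(\omega)e^{-i\omega_1k\cdot Z}\big|^2
\le\E\min\Big\{1,\frac2{A|\omega_1-\omega_1'|}\Big\}\to0\qquad(A\to\infty).
\]

Choose a box $D$ as in Lemma \ref{L4} that contains $\omega_1(Z+v)$ whenever
$\omega\in\Omega$ and $\|v\|_\infty\le\Theta(\sqrt n+1)/c_0$. Let $q$ and $s$ be
given by that lemma, and put
\[
\Phi'=\Phi+(Z\cdot q)e_1/R.
\]
By (W1), the law of $\Phi'$ tends to that of $\Phi$ in total variation. So it
suffices to study the energy distribution $\mu_R'$ that belongs to $\Phi'$.

\emph{Step 2: a frequency shift acts like a change of the warp.} Fix $\theta$ with
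$|\theta|\le\Theta$, and let $0<\eta\le\ell$. The possible values of
$(\omega,\Phi)$ form a relatively compact set. Take a finite Lipschitz partition
of unity $(b_m)$ on this set, with $b_m$ supported within distance $\eta$ of a
possible value $(\omega^m,\Phi^m)$. Define
\[
v^m=\big(\theta\cdot\Phi^m(y_j)/\omega_1^m\big)_{j\le M},\qquad\psi_m=v^m\cdot q.
\]
By Lemma \ref{L4}(a), $\|\theta\cdot\Phi-\omega_1\psi_m\|_Q\le C\ell$ wherever
$b_m\ne0$. Apply Lemma \ref{L3} to $(\theta,-\psi_m)$ with $b=b_m$,
$\lambda=\sqrt\ell$ and $\rho=1/\lambda$. Together with \eqref{eq:schwarz}, it
gives
\[
\limsup_R\sum_m\E\,b_m\big|\sigma(R\omega+\theta,\Phi-\psi_me_1/R)
-\sigma(R\omega,\Phi)\big|\le C\sqrt\ell.
\]
By (W1), we may substitute $\Phi'+\psi_me_1/R$ for $\Phi$ in the $m$-th term. This
changes $b_m$ by $O(1/R)$. Hence, with $b_m=b_m(\omega,\Phi)$,
\begin{equation}\label{eq:shift}
\limsup_R\sum_m\E\,b_m\big|\sigma(R\omega+\theta,\Phi')
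-\sigma(R\omega,\Phi'+\psi_me_1/R)\big|\le C\sqrt\ell.
\end{equation}

\emph{Step 3: reduction to point sources.} By \eqref{eq:gauge},
\[
\sigma(R\omega,\Phi'+\psi_me_1/R)
=\sigma(R\omega,\Phi)\sgn\nu_R\big(e^{-i\omega_1(Z+v^m)\cdot q}\big).
\]
Given $(\omega,\Phi)$, the vector $\omega_1(Z+v^m)$ lies in $D$ and has density at
most one. Since $\sum b_m=1$, Lemma \ref{L4}(c) lets us replace the last factor by
$G_s(\omega_1(Z+v^m))$, at a total cost of $\ell$ in \eqref{eq:shift}.

Put $v=(\theta\cdot\Phi(y_j))_{j\le M}$. Where $b_m\ne0$ we have
$\|\omega_1v^m-v\|_\infty\le C\eta$. Translation is uniformly continuous on the
compact family $\{G_s\}$. So for small $\eta$ we may further replace the factor by
$G_s(\omega_1Z+v)$, again at a cost of $\ell$. In the same way,
\eqref{eq:gauge} and Lemma \ref{L4}(c) let us replace $\sigma(R\omega,\Phi')$ by
$\sigma(R\omega,\Phi)G_s(\omega_1Z)$. The factor $\sigma(R\omega,\Phi)$ cancels in
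the product, and we obtain
\[
\limsup_R\E\Big|\sigma(R\omega+\theta,\Phi')\overline{\sigma(R\omega,\Phi')}
-G_s(\omega_1Z+v)\overline{G_s(\omega_1Z)}\Big|\le C\sqrt\ell.
\]
The mean of $G_s(\cdot+v)\overline{G_s}$ over $\T^M$ is
$\sum_k|c_k(s)|^2e^{-ik\cdot v}$. Its average over $\omega$ equals
$\widehat{\Lambda_R}(\theta)$, where $\Lambda_R$ is the probability measure
\[
\Lambda_R=\E_\omega\sum_{k\in\Z^M}|c_k(s)|^2\,\delta_{\sum_jk_j\Phi(y_j)}.
\]
The vector $s$ depends on neither $Z$ nor $\theta$. We apply \eqref{eq:average}
for each fixed $\Phi$ and $R$, and use \eqref{eq:corr}. This yields
\begin{equation}\label{eq:close}
\limsup_R\E\big|\widehat{\mu_R'}(\theta)-\widehat{\Lambda_R}(\theta)\big|
\le C\sqrt\ell\qquad\text{for all }|\theta|\le\Theta.
\end{equation}

\emph{Step 4: conclusion.} If $s_j\ne0$, then $y_j\in\Gamma^{\delta/4}$, and so
$\Phi(y_j)\in\Phi(\Gamma)^{\delta/2}$. If $s_j=0$, then $c_{e_j}(s)=0$. Thus Lemma
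\ref{L1}(a) gives $\Lambda_R(\Phi(\Gamma)^{\delta/2})\ge\pi/4$ for every $\Phi$.

Let $\beta$ be the convolution of the indicator of $\Phi(\Gamma)^{3\delta/4}$ with
a fixed smooth probability density supported in the ball of radius $\delta/4$.
Then $0\le\beta\le1$, $\beta=1$ on $\Phi(\Gamma)^{\delta/2}$, and $\beta=0$
outside $\Phi(\Gamma)^\delta$. Also $|\widehat\beta|\le h$ for an integrable
function $h$ that depends only on $n$ and $\delta$. Fourier inversion and
\eqref{eq:close} give
\[
\limsup_R\E\Big|\int\beta\,d\mu_R'-\int\beta\,d\Lambda_R\Big|
\le C\sqrt\ell\int h+2\int_{|\theta|>\Theta}h.
\]
For large $R$ we have $\Phi(\Gamma)^\delta\subset\Phi'(\Gamma)^{2\delta}$. By
Markov's inequality and Step 1,
\[
\limsup_R\Pp\Big(\mu_R\big(\Phi(\Gamma)^{2\delta}\big)<\frac\pi4-\varepsilon\Big)
\le\frac1\varepsilon\Big(C\sqrt\ell\int h+2\int_{|\theta|>\Theta}h\Big).
\]
Let $\ell\to0$ and then $\Theta\to\infty$. Since $\delta$ is arbitrary, the
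theorem follows.
\end{proof}

Our definition counts a smoothly shaded region as part of the edge set. Under a
mild condition, such regions can be removed. Let $\Sigma$ be the singular support
of $f$, the complement of the largest open set on which $f$ is $C^\infty$.

\begin{theorem}\label{T2}
Let $f\ge0$ be an image. Suppose there are $a,c>0$ such that
$\int_{|y'-y|\le r}f(y')dy'\ge cr^a$ for all $y\in\supp f$ and $0<r\le1$. Then
Theorem \ref{T1} holds with $\Sigma$ in place of $\Gamma$.
\end{theorem}

The condition holds, for instance, if the support is the closure of a Lipschitz
domain and $f$ is bounded below on it by a positive constant.

\begin{proof}
Fix $\Phi$ and a unit vector $u$, and let $h$ be the function defined after
\eqref{eq:poisson}. Apply the hypothesis with $r=1/R$ at a point of $\supp f$
where $u\cdot\Phi$ is largest. This gives $h(iR)\ge c'R^{-a}$. Since $h$ is
bounded, \eqref{eq:poisson} yields
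\[
\int_\R\frac{\log^-|\widehat{f_\Phi}(Rtu)|}{\pi(1+t^2)}dt\le a\log R+O(1),
\]
uniformly in $u$. Hence
$\limsup_R\Pp_\omega(|\widehat{f_\Phi}(R\omega)|\le R^{-K})\to0$ as $K\to\infty$.

Let $\chi$ be smooth, equal to one near $\Sigma$, and supported in
$\Sigma^{\delta/4}$. The warp of $(1-\chi)f$ is smooth, so its transform decays
faster than any power. By \eqref{eq:sgn},
$\sgn\widehat{f_\Phi}(R\omega)-\sgn\widehat{(\chi f)_\Phi}(R\omega)\to0$ in mean
square with respect to $\omega$. In particular $\chi f\ne0$, and the energy
distributions for $f$ and $\chi f$ differ by $o(1)$ in total variation. Now apply
Theorem \ref{T1} to $\chi f$, with $\delta/2$ in place of $\delta$.
\end{proof}

\section{Images with smooth edges}\label{sec4}

When the edges are smooth, we can say exactly where the energy goes. Let $f$ have
smooth edges, and fix $\Phi$. By Sard's theorem, for almost every unit vector $u$,
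the hypersurface $\Phi(\Gamma)$ has finitely many points $p_1(u),\dots,p_M(u)$
with normal $\pm u$, and its Gauss curvature $\kappa$ is non-zero at each of them.
Here $M=M(u)\ge2$. The gradient of $f_\Phi$ is the jump $[f]$ times the unit
normal times surface measure. So the method of stationary phase
\cite[Section 7.7]{Hor} gives, for fixed $\theta$ and $r\to\infty$,
\begin{equation}\label{eq:stat}
r^{\frac{n+1}2}\widehat{f_\Phi}(ru+\theta)
=\sum_{j=1}^Ma_j(u)e^{-i(ru+\theta)\cdot p_j(u)}+o(1),\qquad
|a_j|^2=(2\pi)^{n-1}\frac{|[f](p_j)|^2}{|\kappa(p_j)|}>0.
\end{equation}
For $k\in\Z^M$ we write $x_k(u)=\sum_jk_jp_j(u)$.

\begin{lem}\label{L5}
Almost surely, $\kappa\ne0$ almost everywhere on $\Phi(\Gamma)$, and the following
hold for almost every $u$.
\begin{itemize}
\item[(a)] The numbers $u\cdot p_j(u)$ are linearly independent over $\mathbb Q$.
\item[(b)] $x_k(u)\notin\Phi(\Gamma)$ unless $k$ is one of $e_1,\dots,e_M$.
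\end{itemize}
\end{lem}

\begin{proof}
Fix $y\in\Gamma$. The condition $\kappa(\Phi(y))=0$ is a polynomial equation in
the coefficients of order at most two. It is not trivial: adding a normal vector
times $t|\cdot-y|^2$ to $\Phi$ adds $t$ times a definite form to the second
fundamental form at $\Phi(y)$. The first claim follows from Fubini's theorem.

For (a) and (b) we may fix $u$, and restrict to those $\Phi$ for which
$\kappa\neq0$ at all points with normal $\pm u$. The points $p_j$ then depend
locally smoothly on $\Phi$. Let $z_j=\Phi^{-1}(p_j)$. The number $u\cdot p_j$ is a
critical value of $u\cdot\Phi$ on $\Gamma$. So the derivative of $u\cdot x_k$
along a field $V$ is $\sum_jk_j\,u\cdot V(z_j)$. For $k\neq0$, this is non-zero
for some polynomial $V$. Now (W2) gives (a).

Suppose that (a) holds, that $k\notin\{e_1,\dots,e_M\}$, and that $x_k=\Phi(z)$
with $z\in\Gamma$. By (a), $z$ differs from all the $z_j$. Choose a polynomial
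field $V$ such that $V$ and $DV$ vanish at every $z_j$, and $V(z)$ is a unit
normal to $\Phi(\Gamma)$ at $x_k$. Along $V$ the points $p_j$ stay fixed, while
the signed distance from $x_k$ to $\Phi(\Gamma)$ has non-zero derivative. By (W2),
this situation has probability zero.
\end{proof}

Let $\varpi$ be the law of $\omega/|\omega|$.

\begin{theorem}\label{T3}
Let $f$ have smooth edges, let $\Phi$ be a random warp, and let $w$ be a window.
Almost surely, $\mu_R$ converges weakly to
\[
\mu=\int\sum_k|c_k(a(u))|^2\,\delta_{x_k(u)}\,d\varpi(u),\qquad\text{and}\qquad
\mu(\Phi(\Gamma))=\int\W(a(u))\,d\varpi(u)\ge\frac\pi4.
\]
If $|w|$ is radial, then almost surely $\mu$ gives positive mass to every
non-empty relatively open subset of $\Phi(\Gamma)$. Finally, for every
$\varepsilon>0$ there is a binary image with smooth edges for which
$\mu(\Phi(\Gamma))\le\pi/4+\varepsilon$ almost surely. Hence the constant in
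Theorem \ref{T1} is optimal.
\end{theorem}

\begin{proof}
Write \eqref{eq:corr} in polar coordinates $\omega=ru$, and fix a typical $u$. By
Lemma \ref{L5}(a), the Riemann--Lebesgue lemma and Weyl's criterion, the vector
$\gamma=(Rr\,u\cdot p_j)_j$ becomes uniformly distributed on $\T^M$. The function
$X_{a(u)}$ vanishes only on a null set. So by \eqref{eq:stat}, the conditional
expectation given $u$ tends to
\[
\int_{\T^M}G_{a(u)}\big(\gamma+(\theta\cdot p_j)_j\big)\overline{G_{a(u)}(\gamma)}
=\sum_k|c_k(a(u))|^2e^{-i\theta\cdot x_k(u)}.
\]
Dominated convergence and L\'evy's continuity theorem give $\mu_R\to\mu$. The
formula for $\mu(\Phi(\Gamma))$ and its lower bound follow from Lemmas
\ref{L5}(b) and \ref{L1}(a).

Every non-empty relatively open subset of $\Phi(\Gamma)$ contains a point where
$\kappa\ne0$. It therefore contains some $p_j(u)$ for a set of directions $u$ of
positive measure. The corresponding weight is positive by Lemma \ref{L1}(a).

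For the last claim, let $f$ be the indicator of $K$ disjoint closed balls of a
common radius $\rho$. The second derivatives of $\Phi$ are uniformly bounded. So
if $\rho$ is small, each warped ball is strictly convex, and its principal
curvatures lie between $c/\rho$ and $C/\rho$, with $c$ and $C$ depending only on
$n$. Then $M=2K$ and $\|a(u)\|_\infty/\|a(u)\|_2=O(K^{-1/2})$, uniformly in $u$
and $\Phi$. Lemma \ref{L1}(b) gives the bound for large $K$. Optimality follows
because $\limsup_R\mu_R(\Phi(\Gamma)^\delta)\le\mu(\Phi(\Gamma)^\delta)$, and the
right side decreases to $\mu(\Phi(\Gamma))$ as $\delta\to0$.
\end{proof}

\begin{rem}\label{rem:square}
The warp cannot be dropped from Theorem \ref{T1}. Let $f$ be the indicator of the
square $[-a,a]^2$, and let $\Phi$ be the identity. The phase is
$\prod_i\sgn(\sin(a\xi_i)/\xi_i)$. By the Fourier series of the square wave,
$\mu_R$ tends to the product of two copies of
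$\sum_{k\ \mathrm{odd}}4(\pi k)^{-2}\delta_{ka}$. The only atoms on the boundary
of the square are its corners. Their total mass is
$(8/\pi^2)^2\approx0.657<\pi/4$.
\end{rem}

\section{Uniqueness of reconstruction}\label{sec5}

The phase-only image is an approximation. We now show that, in the same model, the
phase also determines a non-negative piecewise constant image exactly.

\begin{theorem}\label{T4}
Let $f\ge0$ be an image, let $\Phi$ be a random warp, and put
$K=\conv\supp f_\Phi$. Almost surely the following holds for every compactly
supported $g\in L^1(\R^n)$ such that $\sgn\widehat g=\sgn\widehat{f_\Phi}$ on a
set of positive measure.
\begin{itemize}
\item[(a)] $K\subset\conv\supp g$.
\item[(b)] If $f$ is piecewise constant and $\supp g\subset K$, then $g=tf_\Phi$
for some $t>0$.
\end{itemize}
\end{theorem}

Thus $K$ need not be known in advance: it is the smallest convex set that supports
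a solution. Some restriction on the support is necessary in (b), since convolution
with $\delta_{-x}+2\delta_0+\delta_x$ preserves the phase almost everywhere.

Write $F=\widehat{f_\Phi}$. We first show that $F$ has no symmetric factor.

\begin{lem}\label{L6}
Let $f\geq0$ be an image. Almost surely, $F(\zeta)$ and $F(-\zeta)$ are relatively
prime at every point of $\C^n$.
\end{lem}

\begin{proof}
Let $\zeta\in\C^n$ have linearly independent real and imaginary parts. We claim
that the real-linear map $V\mapsto(\partial_VF(\zeta),\partial_VF(-\zeta))$ takes
the polynomial fields onto $\C^2$. Differentiating
$F(\zeta)=\int fe^{-i\zeta\cdot\Phi}\det D\Phi$ gives
\[
\partial_VF(\zeta)=\int f_\Phi\dv\big(e^{-i\zeta\cdot x}\,V\circ\Phi^{-1}\big)dx.
\]
Suppose the map is not onto. Then there is $(b_1,b_2)\ne0$ such that
$h(x)=\operatorname{Re}(b_1e^{-i\zeta\cdot x}+b_2e^{i\zeta\cdot x})$ satisfies
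$\int f_\Phi\dv(h\,V\circ\Phi^{-1})=0$ for all polynomial $V$. Polynomials are
dense in $C^1(Q)$. So $h\nabla f_\Phi=0$, and $h$ vanishes on $\Phi(\Gamma)$.

Choose linear coordinates in which $\zeta\cdot x=x_1+ix_2$. In these coordinates
$h$ is harmonic and not identically zero. Hence $\Phi(\Gamma)$ has measure zero,
and $f_\Phi$ is a non-zero constant on some component of its complement. That
component is bounded, and $h$ vanishes on its boundary. By the maximum principle
$h$ vanishes on the component, hence everywhere. This contradiction proves the
claim.

Take a countable dense set of vectors $v\in\C^n$ with linearly independent real
and imaginary parts. This is possible because $n\ge2$. The claim applies to
$\zeta=zv$ for all $z\in\C\setminus\{0\}$, and $F(0)>0$. By (W2) with $l=2$ and
$k=4$, almost surely $F(\zeta)$ and $F(-\zeta)$ have no common zero on any of the
lines $\C v$.

Suppose they had a common factor $d$ near a point $\zeta_0$, with $d(\zeta_0)=0$.
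The function $z\mapsto d(z\zeta_0)$ is not identically zero near $z=1$, since
$F(0)\ne0$. By Hurwitz's theorem, $d$ has a zero on $\C v$ for every $v$ close to
$\zeta_0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $H=\widehat g$ and $H^*(\zeta)=\overline{H(\overline\zeta)}$. Note that
$H\not\equiv0$. The entire function $H(\zeta)F(-\zeta)-H^*(\zeta)F(\zeta)$
vanishes on a subset of $\R^n$ of positive measure, hence identically. By Lemma
\ref{L6}, $m=H/F$ is entire. It is real on $\R^n$.

Let $h_f$ and $h_g$ be the support functions of $K$ and $\conv\supp g$. For
$u\in\R^n$, the function $m_u(z)=m(zu)$ is a quotient of bounded holomorphic
functions in the upper half-plane, and also in the lower one. Krein's theorem
\cite[Chapter 6]{RR} states that such an entire function, if not zero, has
exponential type $\max_\pm\limsup_{y\to\infty}y^{-1}\log|m_u(\pm iy)|$. Here the
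two signs give the same value, because $m_u$ is real on $\R$. Since $f\ge0$, we
have $y^{-1}\log F(iyu)\to h_f(u)$. Therefore
\begin{equation}\label{eq:type}
0\le\operatorname{type}(m_u)\le h_g(u)-h_f(u)
\end{equation}
whenever $m_u\not\equiv0$. Such $u$ are dense, and (a) follows.

Under the hypothesis of (b), \eqref{eq:type} shows that every $m_u$ has type zero.
Expand $m=\sum_km_k$ in homogeneous polynomials. Then $(k!|m_k(u)|)^{1/k}\to0$ for
all $u\in Q$. By Egorov's theorem, the convergence is uniform on a set $E$ with
half the measure of $Q$. The Remez inequality \cite{BG} gives
$\|p\|_Q\le C^k\|p\|_E$ for polynomials $p$ of degree $k$. Bernstein's inequality
bounds $p$ on the complex unit ball by $C^k\|p\|_Q$. In both cases $C$ depends
only on $n$. It follows that, for every $\varepsilon>0$,
\[
|m(\zeta)|\le C_\varepsilon e^{\varepsilon|\zeta|}\qquad(\zeta\in\C^n).
\]
Such a multiplier acts locally. Define $J_t$ by
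$\widehat{J_t}(\xi)=m(\xi)e^{-t|\xi|^2}$. Shifting the contour of the inverse
transform by $ix/(2t)$ gives
\[
|J_t(x)|\le C_\varepsilon't^{-n/2}
\exp\Big(\frac{-|x|^2+2\varepsilon|x|+2\varepsilon^2}{4t}\Big).
\]
Thus, as $t\to0$, $J_t\to0$ in $L^1$ and in $L^\infty$ outside any ball about the
origin. Also $\int J_t=m(0)$. Hence $f_\Phi*J_t\to m(0)f_\Phi$ at every point
outside $\Phi(\Gamma)$, that is, almost everywhere. But $f_\Phi*J_t$ is the
convolution of $g$ with the heat kernel, which tends to $g$ in $L^1$. So
$g=m(0)f_\Phi$, and $m(0)>0$ because the phases agree.
\end{proof}

\section{Comparison with previous works}\label{sec6}

\subsection{Previous appearances of \texorpdfstring{$\pi/4$}{pi/4}}

The number $\pi/4$ is the squared correlation between a complex Gaussian variable
and its phase. It enters in this way into Kermisch's analysis of diffuse objects
\cite{Ker}. The same Gaussian moment underlies the guarantees for phase-only
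compressed sensing \cite{FDVJ,JF}, where the measurement matrix is Gaussian. In
our setting the measurements are Fourier coefficients, and they need not become
Gaussian. By \eqref{eq:stat}, a smooth strictly convex object contributes only two
terms at every scale. Theorems \ref{T1} and \ref{T3} show that the Gaussian value
is the worst case among randomly warped images, and that it is approached by
scenes with many similar objects.

\subsection{Previous uniqueness conditions}

The conditions in \cite{HLO,Hay,CN} concern finitely many unknowns. For functions
of a continuous variable, uniqueness is tied to the factorization of an entire
function \cite{SH}. Deciding such questions from the shape of an object is
difficult even for convex bodies \cite[Problem 3]{Bia}. Theorem \ref{T4} follows
the classical route through symmetric factors. Its new ingredient is Lemma
\ref{L6}, which excludes them for almost every warp of every non-negative image.
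Fannjiang \cite{Fan} used randomness for a similar purpose in discrete phase
retrieval, by multiplying the pixels by a random mask. A mask changes the
measurements, whereas a warp keeps the plain Fourier phase and takes binary images
to binary images.

\subsection{Phase versus magnitude}

We close with the second experiment. Let $f$ and $g$ have smooth edges, and let
$\Phi$ and $\Psi$ be independent random warps. Let $w$ be a continuous window with
compact support in $\R^n\setminus\{0\}$. The hybrid image $H_R$ is defined by
\[
\widehat{H_R}(\xi)=w(\xi/R)\,|\widehat{g_\Psi}(\xi)|\,\sgn\widehat{f_\Phi}(\xi).
\]

\begin{theorem}\label{T5}
Under these assumptions, almost surely $|H_R(x)|^2dx/\|H_R\|_2^2$ converges weakly
to a probability measure $\widetilde\mu$ with
\[
\widetilde\mu(\Phi(\Gamma_f))\ge\frac{\pi^2}{16},\qquad
\widetilde\mu(\Psi(\Gamma_g))=0.
\]
\end{theorem}

\begin{proof}
Let $a'(u)$, $p_j'(u)$ and $x_l'(u)$ be the quantities of Section \ref{sec4} for
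$g_\Psi$. Expand $|X_{a'(u)}(\gamma)|=\sum_ld_l(u)e^{-il\cdot\gamma}$. Then
$\sum_l|d_l|^2=\|a'\|_2^2$, and $d_0^2\ge\frac\pi4\|a'\|_2^2$ by \eqref{eq:sawa}.
The proof of Lemma \ref{L5}(a), applied with one warp fixed, shows that almost
surely the numbers $u\cdot p_j$ and $u\cdot p_j'$ are jointly independent over
$\mathbb Q$ for almost every $u$. Put
\[
I_R(u,\theta)=R^{n+1}\int_0^\infty\widehat{H_R}(Rru+\theta)
\overline{\widehat{H_R}(Rru)}\,r^{n-1}dr,\qquad
\varrho(u)=\int_0^\infty\frac{|w(ru)|^2}{r^2}dr.
\]
As in the proof of Theorem \ref{T3}, for almost every $u$,
\begin{equation}\label{eq:hybrid}
I_R(u,\theta)\to\varrho(u)\sum_{k,l}|c_k(a(u))|^2|d_l(u)|^2
e^{-i\theta\cdot(x_k(u)+x_l'(u))}.
\end{equation}

We need to integrate this over $u$. For a density $b\,dS$ with $b\in L^2$ on a
compact hypersurface with unit normal $\mathbf n$, and for $\varphi\in C_c(\R^n)$,
the Agmon--H\"ormander formula \cite[Theorem 7.1.28]{Hor} states that
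\[
R^{-1}\int|\widehat{b\,dS}(\xi)|^2\varphi(\xi/R)\,d\xi
\to(2\pi)^{n-1}\int|b|^2\int_\R\varphi(r\mathbf n)\,dr\,dS.
\]
Apply it to the components of $\nabla g_\Psi$, with
$\varphi(\xi)=|w(\xi)|^2/|\xi|^2$. This gives
\[
\int I_R(u,0)\,du\to(2\pi)^{n-1}\int_{\Psi(\Gamma_g)}|[g]|^2
\big(\varrho(\mathbf n)+\varrho(-\mathbf n)\big)dS
=\int\varrho(u)\|a'(u)\|_2^2\,du>0.
\]
The equality is the area formula for the Gauss map, whose Jacobian is non-zero
almost everywhere by Lemma \ref{L5}. By Scheff\'e's lemma, $I_R(\cdot,0)$
converges in $L^1$. By the Cauchy--Schwarz inequality, for every set $E$ of
directions,
\[
\Big(\int_E|I_R(u,\theta)|\,du\Big)^2\le\int_EI_R(u,0)\,du\int I_R(u,0)\,du.
\]
So $I_R(\cdot,\theta)$ is uniformly integrable as $R\to\infty$, and
\eqref{eq:hybrid} may be integrated. By L\'evy's continuity theorem the limit
$\widetilde\mu$ exists, and it is proportional to
\[
\int\varrho(u)\sum_{k,l}|c_k(a(u))|^2|d_l(u)|^2\,\delta_{x_k(u)+x_l'(u)}\,du.
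\]
The terms with $l=0$ and $k=e_j$ lie on $\Phi(\Gamma_f)$. For each $u$ they carry
a fraction $\W(a)d_0^2/\|a'\|_2^2\ge\pi^2/16$ of the mass.

Finally, only indices with $\sum_jk_j=1$ occur. Hence changing the constant
coefficient $t_0$ of $\Phi$ translates $\widetilde\mu$ by the same amount, while
the null set $\Psi(\Gamma_g)$ stays fixed. Since $t_0$ has a density, Fubini's
theorem gives $\E\,\widetilde\mu(\Psi(\Gamma_g))=0$.
\end{proof}

\section{Concluding remarks}\label{sec7}

We proved that the phase-only synthesis of any randomly warped image puts,
asymptotically and with high probability, at least $\pi/4$ of its energy near the
edges, and that this constant is sharp. In the same model, the phase determines a
non-negative piecewise constant image up to scale, among functions supported in
the convex hull of its support. For smooth edges, the phase also prevails over the
magnitude of an independently warped image.

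Three questions are left open. First, our concentration results are limits without
a rate, and they use a continuum of frequencies. A version for the discrete
Fourier transform on a grid of given size would be closer to practice. Second, it
is natural to ask whether a finite-dimensional family of warps already gives the
constant $\pi/4$ for all images. Third, Theorem \ref{T4} says nothing about
stability, or about how many phases are needed for a given accuracy.

\end{document}
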